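# Dynamic Algorithms for Wireless Capacity

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study how to keep a wireless schedule short while communication requests come and go. We work in the physical (SINR) model in the plane, with uniform power and path-loss exponent $\alpha>2$. For a fixed set of links, Goussevskaia, Halldórsson and Wattenhofer gave a constant approximation for filling one slot and a logarithmic approximation for scheduling all links. We give a deterministic algorithm that maintains a feasible schedule under arbitrary insertions and deletions. At all times and for every $k$, its first $Ck$ slots serve at least as many links as any $k$ feasible slots can, where $C$ depends only on $\alpha$ and the SINR threshold. One schedule is therefore a constant approximation for capacity, for schedule length, and for the sum of completion times. An update moves $O(\log^2 n)$ links in the worst case and takes amortized time $O(H(H+\log n)\log^2 n)$. Here $n$ bounds the number of simultaneous links and $2^H$ bounds the side of the deployment area in units of the shortest link length; both bounds are known in advance. We also show that deterministic algorithms that never move a link have ratio $\Omega(\sqrt n)$ when $H$ is unrestricted.

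## I. Introduction

The demands on a wireless network rarely stay fixed. Devices join and leave, and a schedule that was good a minute ago may now be infeasible or wasteful. One can compute a new schedule after each change, but this takes time, and every device whose slot has changed must be told.

We ask whether a nearly optimal schedule can instead be repaired cheaply. In the physical model this is far from clear, because interference has unlimited range and adds up. A new sender may push many distant receivers over their thresholds. Moving those links to other slots may overload further receivers, and the disturbance may grow at each step. Deletions cause a different problem: removing a few links can make the optimum much shorter, and the schedule must then shrink as well.

Our starting point is the work of Goussevskaia, Halldórsson and Wattenhofer [1] on static instances with uniform power. They approximate the largest set of links that fits in one slot within a constant factor. Repeating their algorithm schedules all $n$ links within an $O(\log n)$ factor of the optimum.

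We strengthen these theorems in three respects. First, the ratio is constant for every number of slots simultaneously, from one slot to the complete schedule. Second, this guarantee is maintained under insertions and deletions, with polylogarithmically many links moved per update. Third, when coordinates are polynomially bounded, an update takes polylogarithmic amortized time, so static instances are solved in near-linear time.

The main idea is that interference, suitably truncated, is proportional to the expected time that a certain random walk spends in a cell of a quadtree. Such expected times obey a maximum principle, which gives the approximation ratio. The walk can also be imitated by moving a single token, which displaces at most one link. This keeps a disturbance from multiplying.

## II. Related and Current Results

Worst-case analysis of scheduling in the physical model began with Moscibroda and Wattenhofer [2]. For uniform power, Goussevskaia, Oswald and Wattenhofer [3] proved NP-hardness and gave an $O(\log\Delta)$-approximation, where $\Delta$ is the ratio of the longest to the shortest link length. Together with the $O(\log n)$ bound of [1], this is the best published ratio that we know of. A constant ratio was claimed in [4] and withdrawn in [1]. Halldórsson and Mitra [5] carried the bounds of [1] over to general metrics and further power assignments.

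Better ratios have been published for other forms of the problem. Linear power admits a constant approximation [6]. With power control, Halldórsson and Tonoyan [7] obtain $O(\log^*\Delta)$ by means of conflict graphs. They also show that their type of conflict graph loses a factor $\Omega(\log\Delta/\log\log\Delta)$ under uniform power. The same authors [8] prove logarithmic lower bounds for first-fit. In the uniform-power case that bound compares with an optimum that may use other powers, whereas our optimum, like that of [1], uses uniform power.

For links that arrive online and are never moved, Halldórsson [9] gives an $O(\log\Delta)$-competitive scheduling algorithm. Fanghänel et al. [10] study online admission, and Kesselheim [11] studies the stability of packet queues. We are not aware of earlier work that maintains SINR schedules with few changes per update. For graph coloring, Barba et al. [12] give a general method that loses a factor $O(d)$ and recolors $O(dn^{1/d})$ vertices per update. With a constant loss, it thus needs polynomially many changes.

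We use several ideas from other areas. The maximum principle and the correspondence between reversible walks and electrical networks are classical [13]. Imitating a walk by deterministically routed tokens is the idea of the rotor-router model; see Holroyd and Propp [14], and Levine and Peres [15] for tokens that stop according to a local threshold. The recurrence in Theorem 4.4 is modeled on an estimate of Crandall and Liggett [16]. Lemma 5.3 is a dynamic form of the signal strengthening in [1], and combines a ring argument with the splitting and merging of B-trees. We prove what we need from these sources, apart from elementary facts about finite Markov chains.

### A. Our Results

All results concern the plane with $\alpha>2$, and allow ambient noise.

- We maintain a feasible schedule whose first $Ck$ slots contain as many links as the best $k$ slots, for every $k$ (Theorem 5.4). The comparison is always with the current set of links.
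- An update moves $O(\min\{\psi,\ \log n\cdot\log 2\psi\})$ links in the worst case, where $\psi$ is the optimal schedule length. The amortized update time is $O(H(H+\log n)\log^2 n)$, which is $O(\log^4 n)$ for polynomially bounded coordinates.
- On static instances, the repeated greedy algorithm of [1] has the same guarantee for every $k$ (Corollary 4.6).
- A deterministic algorithm that never moves a link can be forced to use $\Omega(\sqrt n)$ slots when two suffice (Theorem 6.1).

## III. Notation and Model

A link $v$ has a sender $s_v$ and a receiver $r_v$ in the plane. We write $d_{uv}=d(s_u,r_v)$ for the Euclidean distance, so $d_{vv}$ is the length of $v$. All senders use power $P$, the noise is $N\ge0$, and $\alpha>2$ and $\beta>0$ are fixed. A set $S$ is *feasible* if every $v\in S$ satisfies
$$P/d_{vv}^{\alpha}\ \ge\ \beta\Big(N+\sum_{u\in S\setminus\{v\}}P/d_{uv}^{\alpha}\Big).$$
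We assume that each link is feasible alone. Define its *effective length* $\rho_v\in(0,\infty]$ by $\rho_v^{-\alpha}=1/(\beta d_{vv}^\alpha)-N/P$; compare the sensitivity of [7]. Then $\rho_v\ge\beta^{1/\alpha}d_{vv}$, and the condition above reads
$$\sum_{u\in S\setminus\{v\}}d_{uv}^{-\alpha}\le\rho_v^{-\alpha}.\tag{1}$$

A *schedule* assigns each link a slot in $\{1,2,\dots\}$ so that the links in each slot form a feasible set. Its length is the largest slot used, so empty slots count. For a link set $L$, let $\psi(L)$ be the minimum length. Let $OPT_k(L)$ be the largest number of links of $L$ that fit in $k$ slots.

In the dynamic problem, $L$ starts empty and each *update* inserts or deletes one link. A schedule of $L$ is required after every update. A link is *moved* if its slot changes. We know in advance integers $n\ge2$ and $H\ge1$ such that $|L|\le n$ always, all nodes lie in $[0,2^H)^2$, and all lengths are at least 1. Arithmetic on the real-valued input has unit cost. Hidden constants depend only on $\alpha$ and $\beta$.

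For $0\le i\le H$, partition the square into half-open squares of side $2^i$, the *cells* of level $i$. The cell of level $H$ is the *root*. Every other cell $x$ has a parent $p(x)$, and every cell of positive level has four children. We write $x\sim y$ if $x$ and $y$ have the same level and share a side. Let $|x|$ be the side length of $x$, let $d(x,y)$ be the distance between centers, and put
$$D(x,y)=\max\{|x|,|y|,d(x,y)\}.$$

*Definition 3.1:* The cell $x_v$ of link $v$ is the smallest cell that contains $s_v$ and has side at least $\max\{\rho_v,d_{vv}\}$, or the root if there is none. We say that $x_v$ *holds* $v$. The *load* of a set $S$ on a cell $x$ is
$$\Lambda_S(x)=\sum_{u\in S}\left(\frac{|x|}{D(x_u,x)}\right)^{\alpha}.$$

In all cases, $d_{vv}\le 2|x_v|$ and $|x_v|=O(\rho_v)$.

*Lemma 3.2:* If $S$ is feasible and $v\in S$, then $\Lambda_S(x_v)=O(1)$.

*Proof:* The triangle inequality gives $d_{uv}\le|x_u|+d(x_u,x_v)+|x_v|+d_{vv}\le5D(x_u,x_v)$. By (1), $\Lambda_S(x_v)\le1+5^\alpha|x_v|^\alpha\rho_v^{-\alpha}=O(1)$. ∎

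## IV. Properties of SINR Schedules

Section IV-A expresses load by a random walk. Section IV-B uses this to give a sufficient condition for a schedule to be nearly optimal.

### A. Load and random walks

Put $\lambda=2^{-\alpha}$, and note that $4\lambda<1$. Fix *side rates* $\kappa(x,y)=\kappa(y,x)\in[0,1]$ for $x\sim y$. Consider the continuous-time walk that jumps from $x$ to its parent at rate 1, to each child at rate $\lambda$, and to each $y\sim x$ at rate $\kappa(x,y)$. An upward jump from the root ends the walk.

Let $g(y,x)$ be the expected total time spent at $x$ by the walk started at $y$. The rates are reversible with respect to the weights $|x|^\alpha$, so
$$|y|^\alpha g(y,x)=|x|^\alpha g(x,y).\tag{2}$$
The matrix $g$ is the inverse of the negated generator. Hence, for real functions $\sigma$ and $f$ on the cells, we have $f(x)=\sum_y\sigma(y)g(y,x)$ for all $x$ if and only if, for all $x$,
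$$\sigma(x)=\big[f(x)-\lambda f(p(x))\big]-\sum_{y:\,p(y)=x}\big[f(y)-\lambda f(x)\big]+\sum_{y\sim x}\kappa(x,y)\big[f(x)-f(y)\big].\tag{3}$$
We then write $f=\sigma g$. Here and below, functions are zero at the nonexistent parent of the root. Summing (3) over all cells gives $f(\mathrm{root})=\sum_x\sigma(x)$.

*Lemma 4.1:* Let $x$ be a cell, and suppose that the side rates equal 1 on the level of $x$ and on all higher levels. Then, for every cell $y$,
$$g(y,x)=\Theta\big((|x|/D(y,x))^\alpha\big).$$
The constants do not depend on the remaining side rates.

*Proof:* We first bound how far the walk strays before it rises. The total jump rate at each cell lies between 1 and 6. On positive levels, the level increases at rate 1 and decreases at rate $4\lambda$. By gambler's ruin, a walk on level $i+1$ ever reaches level $i$ with probability at most $4\lambda$.

Thus, whatever the past, a jump from level $i$ is the last such jump with probability at least $(1-4\lambda)/6$. The number $\nu_i$ of jumps from level $i$ therefore has a geometric tail, uniformly in the starting cell. In particular, the expected time spent on any one level is $O(1)$.

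A jump from level $i$ moves the center by at most $2^i$. The jumps from levels at most $M$ thus cover total distance at most $Z_M=\sum_{i\le M}2^i\nu_i$. By Minkowski's inequality, the $(\alpha+1)$-norm of $Z_M$ is $O(2^M)$. So, for $r>0$,
$$\Pr[Z_M\ge r]=O\big((2^M/r)^{\alpha+1}\big).\tag{4}$$

*Upper bound.* Let $h_M(y,w)$ be the probability that $w$ is the first cell of level $M$ visited from $y$. Define $g_M$ like $g$, for the walk stopped when it rises above level $M$; it also satisfies (2). Classifying the time spent at $x$ by the highest level reached so far gives
$$g(y,x)=\sum_M\sum_w h_M(y,w)\,g_M(w,x)=\sum_M\Big(\frac{|x|}{2^M}\Big)^{\alpha}\sum_w h_M(y,w)\,g_M(x,w).$$
Here $M$ ranges over the levels with $2^M\ge\max\{|x|,|y|\}$, and $w$ over the cells of level $M$.

The last inner sum is $O(1)$, because $\sum_w g_M(x,w)=O(1)$. Suppose that $r=d(x,y)>0$. Every $w$ is at distance at least $r/2$ from $y$ or from $x$. By (4), the cells of the first kind have total $h_M(y,w)$ equal to $O((2^M/r)^{\alpha+1})$. The same bound holds for the total $g_M(x,w)$ over the cells of the second kind: the stopped walk must first reach one of them, and then spends expected time $O(1)$ on level $M$.

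The inner sum is therefore $O(\min\{1,(2^M/r)^{\alpha+1}\})$. The resulting bounds on the terms decay geometrically as $2^M$ moves away from $D(y,x)$, and they sum to $O((|x|/D(y,x))^\alpha)$.

*Lower bound.* Let $M$ be the least level with $2^M\ge D(y,x)$, or $H$ if there is none. Then $2^M=\Theta(D(y,x))$, and $M$ is at least the levels of $x$ and $y$. Let $w$ be the cell of level $M$ containing $x$.

Start the walk at $x$ or at $y$. By (4), with probability at least $1/2$ it first reaches level $M$ within $O(1)$ side jumps of $w$. Side rates on that level are 1, so each of these jumps is taken with probability at least $1/6$. From either start, then, the walk visits $w$ with probability $\Omega(1)$. Hence $g(x,w)=\Omega(1)$ and, by (2),
$$g(y,x)=\Omega(g(w,x))=\Omega\big((|x|/2^M)^\alpha\big).\qquad∎$$

*Lemma 4.2 (Maximum principle):* Let $f=\sigma g$. If $f(x)\le0$ whenever $\sigma(x)>0$, then $f\le0$ everywhere.

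*Proof:* Put $V(x)=f(x)/|x|^\alpha$. Dividing (3) by $|x|^\alpha$ gives
$$\frac{\sigma(x)}{|x|^\alpha}=\big[V(x)-V(p(x))\big]+\lambda\sum_{y:\,p(y)=x}\big[V(x)-V(y)\big]+\sum_{y\sim x}\kappa(x,y)\big[V(x)-V(y)\big].$$
Suppose that $\max V>0$, and let $x$ be a maximizer of highest level. The first bracket is positive and the others are nonnegative. So $\sigma(x)>0$ and $f(x)>0$, a contradiction. ∎

Lemma 4.2 loses no constant factor. This matters because we shall apply it once for each slot of an optimal solution.

### B. Layered schedules

In this subsection all side rates are 1. For a link set $S$, put $g_S(x)=\sum_{u\in S}g(x_u,x)$. Then $g_S(\mathrm{root})=|S|$. By Lemmas 3.2 and 4.1, we can fix constants $B_0$ and $B$ with two properties:

- $g_S(x_v)\le B_0$ whenever $S$ is feasible and $v\in S$;
- $g_S\ge(B_0/B)\Lambda_S$ for every $S$.

*Definition 4.3:* A *layering* of $L$ with weights $\tau_1,\tau_2,\ldots\ge1$ is a finite or infinite chain $L=L_0\supseteq L_1\supseteq\cdots$ whose *layers* $S_t=L_{t-1}\setminus L_t$ satisfy
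$$\Lambda_{S_t}(x_v)\ge B\tau_t\qquad\text{for all }v\in L_t.$$

In words, a link is postponed past a layer only if that layer loads it heavily. No order on the links is prescribed.

Given the weights, consider a counter that starts at $t$. In each step it drops from its current value $j\ge1$ to $j-1$ with probability $1/\tau_j$, and otherwise stays. Let $E(k,t)$ be the probability that it reaches 0 in fewer than $k$ steps. Then $E(0,t)=0$, $E(k,0)=1$ for $k\ge1$, and
$$E(k,t)=\Big(1-\frac1{\tau_t}\Big)E(k-1,t)+\frac1{\tau_t}E(k-1,t-1)\qquad(k,t\ge1).\tag{5}$$

*Theorem 4.4:* In every layering, for all $k\ge0$ and all indices $t$,
$$|L_t|\le|L|-OPT_k(L)+E(k,t)\,|L|.$$

*Proof:* We prove the following by induction on $k$. If $O_1,\dots,O_k$ are disjoint feasible subsets of $L$, possibly empty, and $X=L\setminus(O_1\cup\dots\cup O_k)$, then for every $t$,
$$g_{L_t}\le g_X+E(k,t)\,g_L\quad\text{at every cell.}\tag{6}$$
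The theorem follows by evaluating (6) at the root.

For $k=0$ we have $X=L$, and for $k\ge1$ and $t=0$ we have $E(k,t)=1$. In both cases (6) is immediate.

Let $k,t\ge1$, and write $g_{L_t}-g_X-E(k,t)g_L=\sigma g$. If $\sigma(x)>0$, then $x$ holds more links of $L_t$ than of $X$. So $x=x_v$ for some $v\in L_t\setminus X$, say $v\in O_k$. At this cell, $g_{O_k}(x)\le B_0\le g_{S_t}(x)/\tau_t$. Therefore
$$\begin{aligned}
g_{L_t}(x)+B_0&\le\Big(1-\frac1{\tau_t}\Big)g_{L_t}(x)+\frac1{\tau_t}g_{L_{t-1}}(x)\\
&\le g_{X\cup O_k}(x)+E(k,t)\,g_L(x)\\
&\le g_X(x)+B_0+E(k,t)\,g_L(x).
\end{aligned}$$
The second line uses (5) and the induction hypothesis for $O_1,\dots,O_{k-1}$, at both $t$ and $t-1$. Thus (6) holds wherever $\sigma>0$, and Lemma 4.2 extends it to all cells. ∎

A layer of weight $\tau$ will cost $O(\tau)$ slots, and an update will move $O(1)$ links per layer. We therefore want few layers of small total weight. The following weights achieve both.

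*Corollary 4.5:* Let $|L|\le n$, $m=\lceil\log_2n\rceil$ and $\tau_t=2^{\lfloor(t-1)/m\rfloor}$. For every $k\ge1$ there is an index $t(k)$, depending only on $k$ and $n$, such that
$$\sum_{t\le t(k)}\tau_t\le24k,\qquad t(k)=O(\min\{k,\ \log n\cdot\log2k\}),$$
and the first $t(k)$ layers of any layering with these weights contain at least $OPT_k(L)$ links.

*Proof:* If $k\le m$, take $t(k)=k$ and note that $E(k,k)=0$.

Otherwise, let $i$ be least with $m2^i\ge6k$, and take $t(k)=(i+1)m$. The total weight is less than $m2^{i+1}<24k$, which also gives both bounds on $t(k)$. The first $m$ drops of the counter each have probability $2^{-i}$ per step. Hence
$$E(k,t(k))\le\binom km2^{-im}\le\Big(\frac{ek}{m2^i}\Big)^m<2^{-m}\le\frac1n.$$
The last term in Theorem 4.4 is thus less than 1, and the other terms are integers. ∎

Theorem 4.4 also applies to algorithm **A** of [1]. That algorithm scans the links by nondecreasing length, and adds $v$ to its set $S$ unless $\sum_{u\in S}(\rho_v/d_{uv})^\alpha>\beta c$. Here $c>0$ is a constant for which the output is feasible [1, Theorem 5.3].

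*Corollary 4.6:* Fill successive slots by applying **A** to the unscheduled links. For every $k$, the first $O(k)$ slots contain at least $OPT_k(L)$ links. In particular, the schedule has length $O(\psi(L))$.

*Proof:* After translating and rescaling, the instance fits our model for some $H$. Suppose that a round with output $S$ rejects $v$. Each $u\in S$ scanned before $v$ has $|x_u|\le|x_v|$.

If $x_v$ is the root, each such $u$ contributes 1 to $\Lambda_S(x_v)$. Otherwise $\rho_v\le|x_v|$ and $D(x_u,x_v)\le d_{uv}+3|x_v|$, so $u$ contributes at least $4^{-\alpha}\min\{1,(\rho_v/d_{uv})^\alpha\}$. In both cases $\Lambda_S(x_v)\ge4^{-\alpha}\min\{1,\beta c\}$.

Grouping a sufficiently large constant number of consecutive rounds gives a layering with unit weights. Apply Theorem 4.4 with $t=k$. ∎

## V. Approximation Algorithms

We maintain each layer by a data structure that we call a *filter*. A filter has an integer threshold $\theta\ge1$. It divides a changing set of input links into *kept* links, which form the layer, and *passed* links, which form the input of the next filter. Let $\mu(x)$ be the number of kept links held by $x$.

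The filter stores integer counters, all initially zero. The counter $U(x)$ records traffic from $x$ up to its parent, and $W(x)$ records traffic from the parent down to $x$, with $W(\mathrm{root})=0$. For $x\sim y$, the counter $J(x,y)=-J(y,x)$ records net traffic from $x$ to $y$. Put $F=U-W$, and define the intervals
$$I(0)=[-8,8],\qquad I(j)=[j+6,\,j+8],\qquad I(-j)=-I(j)\qquad(j\ge1).$$
Between updates, the following invariants hold.

1) *(Conservation)* $\mu(x)=F(x)-\sum_{y:\,p(y)=x}F(y)+\sum_{y\sim x}J(x,y)$ for all $x$.
2) *(Vertical balance)* $|W(x)-\lambda U(p(x))|\le2$ for all $x$.
3) *(Side balance)* $U(x)-U(y)\in I(J(x,y))$ for all $x\sim y$.
4) *(Threshold)* $U(x)\le\theta$ if $x$ holds a kept link, and $U(x)\ge\theta$ if $x$ holds a passed link.

An update may break conservation at one cell. A token of sign $\varepsilon\in\{+1,-1\}$ carries the discrepancy until it can be removed.

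**Insert**($v$): If $U(x_v)\ge\theta$, pass $v$. Otherwise keep $v$ and call **Route**($x_v,+1$).

**Delete**($v$): Remove $v$. If it was kept, call **Route**($x_v,-1$).

**Route**($x,\varepsilon$): With the token at $x$, apply the first applicable rule, and repeat until it stops.

- *Exchange.* If $U(x)=\theta$, $\varepsilon=+1$ and $x$ holds a kept link, pass one such link and stop. If $U(x)=\theta$, $\varepsilon=-1$ and $x$ holds a passed link, keep one such link and stop.
- *Down.* If a child $y$ has $\varepsilon(\lambda U(x)-W(y))\ge1$, add $\varepsilon$ to $W(y)$ and go to $y$.
- *Side.* If some $y\sim x$ has $U(x)+\varepsilon-U(y)\notin I(J(x,y))$, add $\varepsilon$ to $J(x,y)$ and go to $y$.
- *Up.* Add $\varepsilon$ to $U(x)$ and go to $p(x)$, or stop if $x$ is the root.

*Lemma 5.1:* The filter preserves the invariants and uses $O(H)$ amortized token steps per update. In each update the passed set changes by at most one insertion or one deletion. The kept set loses at most one link and gains at most one.

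*Proof:* While the token is at $x$, the left side of Invariant 1 exceeds the right side by $\varepsilon$ at $x$, and equality holds elsewhere. Each rule either transfers this discrepancy to the token's next cell or removes it and stops.

The other invariants hold throughout. A down step reduces $|\lambda U(x)-W(y)|$ by exactly 1. Before an up step, $\varepsilon(\lambda U(x)-W(y))<1$ for each child $y$, and the step increases this quantity by $\lambda$. So Invariant 2 is preserved.

An up step preserves Invariant 3 because the side rule did not apply. Consider a side step with $\varepsilon=+1$; the other sign is symmetric. With $j=J(x,y)$ before the step, the integer $U(x)-U(y)$ is the right endpoint of $I(j)$. This endpoint is $j+8$ for $j\ge0$ and $j-6$ for $j<0$. In each case it lies in the interior of $I(j+1)$.

For Invariant 4, a new link is classified consistently with $U(x_v)$, and an exchange occurs only when $U(x)=\theta$. An up step that would violate the invariant is preempted by the exchange rule.

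To count steps, let $\Phi=\sum_y|\lambda U(p(y))-W(y)|$, which starts at zero. A down step lowers $\Phi$ by 1, and an up step raises it by at most $4\lambda$. Also, each token makes at most $H+1$ more up steps than down steps. At any moment during the first $a$ updates, the numbers of steps thus satisfy
$$\#\mathrm{down}\le4\lambda\cdot\#\mathrm{up},\qquad\#\mathrm{up}\le\#\mathrm{down}+(H+1)a.$$
Since $4\lambda<1$, both numbers are $O(Ha)$.

A side step between $x$ and $y$ requires $U(x)-U(y)$ to be an endpoint of its interval. Initially, and after each such step, it is an interior point, and only an up step at $x$ or $y$ can change that. Hence $\#\mathrm{side}\le4\cdot\#\mathrm{up}$. In particular, every token stops.

Finally, an update either changes the passed set directly and starts no token, or changes the kept set and starts one token. A token makes at most one exchange, in the direction opposite to that change of the kept set. ∎

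### A. Performance analysis

The filter never computes interference. Nevertheless, its counters measure load.

*Lemma 5.2:* There is a constant $C_0\ge1$, independent of $\theta$, such that between updates the kept set $S$ satisfies
$$\Lambda_S(x)/C_0-C_0\le U(x)\le C_0\Lambda_S(x)+C_0\qquad\text{for every cell }x.$$

*Proof:* Define $f$ from the root downward by $f(y)=F(y)+\lambda f(p(y))$. Then
$$U(y)-f(y)=\big[W(y)-\lambda U(p(y))\big]+\lambda\big[U(p(y))-f(p(y))\big].$$
By Invariant 2, $|U-f|\le2/(1-\lambda)<3$ everywhere. For $y\sim z$, Invariant 3 now gives
$$|f(y)-f(z)-J(y,z)|\le14,\tag{7}$$
and it gives $f(y)-f(z)\ge J(y,z)$ whenever $J(y,z)>0$.

By the second fact, there are symmetric rates $\kappa(y,z)\in[0,1]$ with $J(y,z)=\kappa(y,z)[f(y)-f(z)]$; take $\kappa=0$ where $J=0$. With these rates, Invariant 1 is exactly equation (3) for $f$ and $\sigma=\mu$.

Fix $x$. Raise the side rates to 1 on the level of $x$ and above, leaving the others unchanged, and let $g$ belong to the new rates. Then $f=(\mu+e)g$ for an error term $e$. We have $e(y)=0$ when $|y|<|x|$, and $|e(y)|\le4\cdot14$ otherwise, by (7).

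Lemma 4.1 gives $(\mu g)(x)=\Theta(\Lambda_S(x))$ and
$$|(eg)(x)|=O\Big(\sum_{y:\,|y|\ge|x|}(|x|/D(y,x))^\alpha\Big).$$
Among the cells of side $2^j|x|$, there are $O(i)$ with $i|y|\le D(y,x)<(i+1)|y|$, for each $i\ge1$. The sum is therefore $O(\sum_{j\ge0}2^{-\alpha j}\sum_{i\ge1}i^{1-\alpha})=O(1)$, as $\alpha>2$. The lemma follows from $|U(x)-f(x)|<3$. ∎

### B. From bounded load to feasible slots

It remains to divide each layer into feasible sets without moving many links.

*Lemma 5.3:* Let $A\ge1$ be given. Suppose that a set $S$ starts empty, changes by single insertions and deletions, and always satisfies $\Lambda_S(x_v)\le A$ for all $v\in S$. Then a schedule of $S$ in $O(A)$ slots can be maintained with $O(1)$ moves per update in the worst case, and $O(H)$ amortized operations on ordered dictionaries.

*Proof:* Each link receives a *label*, which controls distant interference, and a *color*, which separates nearby links. A slot is a pair of a label and a color. We use an integer $q=\Theta(A)$ and an integer constant $j_0\ge1$, chosen below.

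*Labels.* Order the links by a depth-first traversal of the level-0 cells containing their senders, breaking ties by identifier. The links whose senders lie in any given cell are then consecutive. Divide this order into blocks of at least $q$ and fewer than $4q$ links; a sole block may be smaller.

Labels are taken from $\{1,\dots,4q\}$. We maintain that in a block of size $b$, each label occurs at most twice, and at most $\max\{0,b-q\}$ labels occur twice.

An inserted link gets a label unused in its block. A block that reaches size $4q$ is split in half without relabeling. Each half has size $2q$, and so has at most $q$ repeated labels.

A *plain deletion* removes a link and then, if its block still has a repeated label, gives one holder of that label an unused one. This preserves the invariants if the block was the sole block or had more than $q$ links.

Before deleting from a block of size $q$ that has a neighbor, we enlarge it. If the neighbor also has size $q$, we merge the two. Neither had a repeated label, so no relabeling is needed. Otherwise we transfer the neighbor's nearest link by a plain deletion and an insertion. A plain deletion then completes the update.

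At most three existing links are relabeled per update. A split or merge takes $O(q)$ operations to rebuild block pointers and label lists. It produces blocks of size $2q$, which undergo at least $q$ changes before they are split or merged again. Unused labels of the initial block are generated on demand. The amortized cost is thus $O(1)$ operations.

*Interference within a label.* Let $S'$ be the set of links with a given label, and let $v\in S'$. For $j\ge0$, let $n_j$ and $n'_j$ count the links of $S$ and of $S'$, respectively, whose senders are within distance $r=2^j|x_v|$ of $s_v$.

Consider first the links $u$ counted by $n_j$ that have $|x_u|>r$. If there are any, let $w$ be one with the largest cell. They all satisfy $D(x_u,x_w)\le4|x_w|$, so there are at most $4^\alpha\Lambda_S(x_w)\le4^\alpha A$ of them. Every other link counted by $n_j$ has $D(x_u,x_v)\le3r$. Summing geometric series gives, for a constant $C_1$,
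$$\sum_{j\ge0}2^{-\alpha j}n_j=O(A+\Lambda_S(x_v))\le C_1A.\tag{8}$$

If a cell contains the senders of $b$ links of $S$, these links meet at most $b/q+2$ blocks. At most $2b/q+4$ of them are in $S'$. The part of the disc of radius $r$ around $s_v$ that lies in the square is covered by at most nine cells of side $\min\{r,2^H\}$, all contained in the disc of radius $4r$. Thus $n'_j\le2n_{j+2}/q+36$.

By (8), we can choose $q=\Theta(A)$ and $j_0=O(1)$ so that
$$\sum_{j>j_0}2^{-\alpha j}n'_j\le\frac{2\cdot4^\alpha C_1A}{q}+36\cdot2^{-\alpha j_0}\le4^{-\alpha}.\tag{9}$$
Moreover, $n'_j=O(1)$ for $j\le j_0+2$.

*Colors.* Call distinct $u,v\in S'$ *close* if $d(s_u,s_v)\le2^{j_0}\max\{|x_u|,|x_v|\}$. Among $v$ and the links close to it, let $w$ have the largest cell. All their senders lie within $2^{j_0+1}|x_w|$ of $s_w$. By the bound on $n'_{j_0+1}$, applied at $w$, there are $O(1)$ of them.

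A constant number of colors therefore suffices to give each new or relabeled link a color different from those of all links close to it. No other link changes color.

The links close to $v$ can be found with $O(H)$ operations. Those with $|x_u|\ge|x_v|$ are held by $O(1)$ cells per level. Each such cell holds $O(1)$ links of $S'$, since these are pairwise close. The remaining ones have senders in the at most nine cells used above for $j=j_0$. These cells are intervals of the order, and contain at most $n'_{j_0+2}=O(1)$ senders of $S'$.

*Feasibility.* Consider a link $v$ in some slot. If $x_v$ is the root, then $v$ is close to every other link with its label, so it is alone in its slot.

Otherwise $\rho_v,d_{vv}\le|x_v|$. Each other link $u$ in the slot satisfies $2^{j-1}|x_v|<d(s_u,s_v)\le2^j|x_v|$ for some $j>j_0$. Then $d_{uv}\ge(2^{j-1}-1)|x_v|\ge2^{j-2}\rho_v$. By (9),
$$\sum_{u}d_{uv}^{-\alpha}\le4^\alpha\rho_v^{-\alpha}\sum_{j>j_0}2^{-\alpha j}n'_j\le\rho_v^{-\alpha},$$
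which is (1). ∎

### C. Scheduling approximation

We now assemble the algorithm. Take the weights $\tau_t$ of Corollary 4.5 and an integer constant $K\ge C_0(B+1)$. Filter $t$ has threshold $K\tau_t$, input $L_{t-1}$, kept set $S_t$ and passed set $L_t$, where $L_0=L$.

An update is given to filter 1. If it changes $L_1$, that change is given to filter 2, and so on. By Invariant 4 and Lemma 5.2,
$$\Lambda_{S_t}(x_v)\ge B\tau_t\quad(v\in L_t),\qquad\Lambda_{S_t}(x_v)\le C_0(K+C_0)\tau_t\quad(v\in S_t).\tag{10}$$
We schedule each $S_t$ by Lemma 5.3 in a fixed range of $O(\tau_t)$ slots. These ranges follow one another in order of $t$. When $S_t$ both loses and gains a link, we process the loss first, so that the load bound holds in between.

*Theorem 5.4:* In the model of Section III, there is a constant $C=C(\alpha,\beta)$ such that this deterministic algorithm maintains a schedule of $L$ with the following properties.

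1) After every update and for every $k\ge1$, the first $Ck$ slots contain at least $OPT_k(L)$ links.
2) Each update moves $O(\min\{\psi,\ \log n\cdot\log2\psi\})$ links, where $\psi$ is the larger of the optimal lengths before and after the update. In particular, it moves $O(\log^2n)$ links.
3) The amortized update time is $O(H(H+\log n)\log^2n)$.

*Proof:* By Lemma 5.1, each filter receives at most one update. By (10), the filters that have processed it form a layering of the new link set. Corollary 4.5 with $k=\psi$ shows that $L_{t(\psi)}$ is empty both before and after the update. So no filter beyond $t(\psi)$ is touched, and every link is kept by some filter.

Lemma 5.3 and (10) show that all slots are feasible. The first $t(k)$ layers contain at least $OPT_k(L)$ links, and they lie in the first $O(\sum_{t\le t(k)}\tau_t)=O(k)$ slots. This proves the first property.

Each touched layer changes by at most two links, and hence causes $O(1)$ moves. The bound on $t(\psi)$ gives the second property.

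By Lemmas 5.1 and 5.3, each touched layer costs $O(H)$ amortized dictionary operations. We store only nonzero counters and nonempty lists of links. All keys consist of a constant number of cells, labels, colors and link identifiers, and so have $O(H+\log n)$ bits. Binary tries support each operation, including successor queries, in $O(H+\log n)$ time. Multiplying by $t(\psi)=O(\log^2n)$ gives the third property. ∎

*Corollary 5.5:* At all times, the schedule has length at most $C\psi(L)$, and the fullest of its first $C$ slots has at least $OPT_1(L)/C$ links. The schedule is also a $C$-approximation for every monotone symmetric norm of the vector of slot numbers, including their sum. For a static instance with $H=O(\log n)$, it is computed in $O(n\log^4n)$ time.

*Proof:* The first two claims are the cases $k=\psi(L)$ and $k=1$. If another schedule serves $j$ links by slot $k$, then ours serves $j$ links by slot $Ck$. Our sorted vector of slot numbers is thus coordinatewise at most $C$ times that of any schedule. For a static instance, insert the links one at a time. ∎

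*a) Different powers and thresholds:* Suppose that link $v$ has a given power $P_v$ in a known range $[P_{min},P_{max}]$, and its own threshold $\beta_v\ge\beta$. Put $\rho_v^{-\alpha}=(P_v/(\beta_vd_{vv}^\alpha)-N)/P_{max}$. We still have $\rho_v\ge\beta^{1/\alpha}d_{vv}$. Condition (1) is sufficient for feasibility, and it is necessary once its right side is multiplied by $P_{max}/P_{min}$. In the proof of Theorem 5.4, necessity is used only through Lemma 3.2. So $B_0$, $B$ and $K$ grow by this factor, and the theorem holds with $C=O(P_{max}/P_{min})$ and the same bounds on moves and time.

## VI. Non-Approximability without Moves

A constant ratio is impossible for deterministic algorithms if slots are assigned permanently, even when there are no deletions.

*Theorem 6.1:* Let $N=0$. For every $k\ge2$, a deterministic algorithm that never moves a link can be forced to use $k$ slots by $O(k^2)$ insertions of links on a line, with $\psi(L)\le2$ and $H=O(k\log k)$.

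*Proof:* Put $M=\lceil2^{\alpha+1}k\rceil$ and $n=k(M+1)$. There are $k$ stages. Stage $j$ takes place in an interval $Y_j$ of length $R_j$, starting with $R_1=1$.

Let $\delta_j=R_j/(n+1)$. The $n$ candidate links of stage $j$ have their receivers at the points that divide $Y_j$ into $n+1$ equal parts. Each sender lies at distance $l_j$ to the left of its receiver, so the effective length is $\rho_j=\beta^{1/\alpha}l_j$. Put $R_{j+1}=(2k)^{1/\alpha}\rho_j$, and choose $l_j$ small enough that
$$l_j<\delta_j/2,\qquad2R_{j+1}<\delta_j/2,\qquad n(2\rho_j/\delta_j)^\alpha\le1/2.$$
This is possible with $R_j/l_j=k^{O(1)}$. After scaling, $H=O(k\log k)$ suffices.

In stage $j$, insert candidates until the algorithm puts one in a slot containing none of $v_1,\dots,v_{j-1}$. Call that link $v_j$, and continue in
$$Y_{j+1}=[\,r_{v_j}+R_{j+1},\ r_{v_j}+2R_{j+1}\,].$$
This interval lies inside $Y_j$ and contains no sender inserted so far.

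Each link $u$ of a later stage has
$$\frac1{2^{\alpha+1}k}\le\Big(\frac{\rho_j}{d_{uv_j}}\Big)^\alpha\le\frac1{2k}.$$
The slot of $v_j$ can therefore take at most $M$ such links. Every inserted link other than $v_1,\dots,v_k$ goes to the slot of an earlier $v_j$, so there are at most $kM$ of them. Hence every stage ends, at most $n$ links are inserted, and $v_1,\dots,v_k$ occupy distinct slots.

Now let $v$ be a link of stage $j$. Every other sender is at distance at least $\delta_j/2$ from $r_v$, except for the senders of later stages when $v=v_j$. The distant senders contribute at most $1/2$ to $\sum_u(\rho_j/d_{uv})^\alpha$. So the links other than $v_1,\dots,v_k$ form a feasible set. The links $v_{j+1},\dots,v_k$ contribute at most another $1/2$ at $v_j$, so $\{v_1,\dots,v_k\}$ is feasible as well. ∎

## VII. Conclusions

With uniform power in the plane and $\alpha>2$, a single schedule can be kept within a constant factor of optimal for every number of slots, at the cost of $O(\log^2n)$ moves per update. Our constants are large, and we have not tried to optimize them. We do not know whether $O(1)$ moves per update suffice, or whether the update time can be made worst-case and independent of $H$. Extending the dynamic guarantee to general metrics, weighted links and unbounded power ranges also remains open.
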